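\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}[section]
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\d{\mathrm{d}}
\def\e{\mathrm{e}}
\def\i{\mathrm{i}}
\def\1{{\bf 1}}
\def\X{\mathfrak{X}}
\def\tv{d_{\rm TV}}
\def\noi{\noindent}

\begin{document}

\title{The total variation threshold in aggregation of random-coefficient AR(1) processes with symmetric pure-jump innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large $N$ must be for $n$ consecutive values of a sum of $N$ independent random-coefficient AR(1) processes to be indistinguishable from $n$ values of the limit aggregated process. The innovations are $N$th convolution roots of a symmetric infinitely divisible law $W$ without Gaussian part. Its L\'evy density is of order $|y|^{-1-\alpha}$ at the origin, and its L\'evy tail is either $O(x^{-1/2})$ or of exact power order. The mixing density is of order $(1-x)^\beta$ on $(0,1)$, $\beta>0$. We find an explicit exponent $1<\kappa<2$ such that, as $N\to\infty$, the total variation distance between the two samples tends to $0$ if $N\ge n^{\kappa+\epsilon}$ and to $1$ if $N\le n^{\kappa-\epsilon}$. When $\E W^2<\infty$, the exponent takes four different forms, depending on $\alpha$ and $\beta$. All symmetric non-Gaussian stable laws are covered too. Under the same assumptions, the optimal rate for estimating a location shift of the limit process is $n^{-\min(\beta/\alpha,1/2)+o(1)}$.
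\end{abstract}

\section{Introduction}

Consider a population of $N$ independent units, each following a stationary AR(1) equation
\begin{equation}\label{AR}
X_i^{(N)}(t)=a_iX_i^{(N)}(t-1)+\varepsilon_i^{(N)}(t),\qquad t\in\Z,\quad i=1,\dots,N,
\end{equation}
and its aggregate $\X_N(t):=\sum_{i=1}^NX_i^{(N)}(t)$. The coefficients $a_i$ are i.i.d.\ with mixing distribution $\Phi$. The innovations are i.i.d., independent of the coefficients, and a sum of $N$ of them has a given infinitely divisible (ID) law $W$. For Gaussian $W$ this is the model of Robinson (1978) and Granger (1980), and stable $W$ was treated by Puplinskait\.e and Surgailis (2010). Philippe et al.\ (2014) studied general triangular arrays of innovations attracted to $W$. They identified the finite-dimensional limit of $\X_N$ as the mixed ID moving average
\begin{equation}\label{mix}
\X(t)=\sum_{s\le t}\int x^{t-s}M_s(\d x),
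\end{equation}
where the $M_s$ are independent ID random measures with $\log\E\e^{\i\theta M_s(A)}=\Phi(A)\log\E\e^{\i\theta W}$.

Their results on partial sums and disaggregation concern a long sample of the limit $\X$. Data, including the data of their simulation study, come from $\X_N$. This raises the question of how long one can observe the aggregate before it reveals that the population is finite. In other words, we want to know the behavior of
\begin{equation}\label{Delta}
\Delta_{N,n}:=\tv\big((\X_N(1),\dots,\X_N(n)),\ (\X(1),\dots,\X(n))\big).
\end{equation}
Here $\tv\in[0,1]$ is the total variation distance between the laws, and the $a_i$ are not observed. If $\Delta_{N,n}\to0$, then every limit theorem in distribution for a statistic of $\X$ holds for $\X_N$ as well. If $\Delta_{N,n}\to1$, then some test tells the two models apart with vanishing errors.

We answer the question under the following assumptions, which are in force throughout the paper. The notation $A\asymp B$ means that $A/B$ lies between two positive constants. The mixing distribution is concentrated on $(0,1)$ and has a density
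\begin{equation}\label{A1}
\phi(x)\asymp(1-x)^\beta,\qquad 0<x<1,\quad\mbox{for some }\beta>0.
\end{equation}
The law $W$ is symmetric and has no Gaussian part. In a neighborhood of the origin its L\'evy measure $\pi$ has a density
\begin{equation}\label{A2}
\pi(\d y)/\d y\asymp|y|^{-1-\alpha},\quad\mbox{for some }0<\alpha<2.
\end{equation}
Finally, as $x\to\infty$, the tail $\Pi(x):=\pi(|y|>x)$ satisfies
\begin{equation}\label{A3}
\mbox{either}\quad\Pi(x)=O(x^{-1/2}),\qquad\mbox{or}\quad\Pi(x)\asymp x^{-p}\ \mbox{ for some }0<p<1/2.
\end{equation}
In the first case, which includes $\E W^2<\infty$, we put $p:=1/2$. Symmetric stable, tempered stable and normal inverse Gaussian laws are examples. Set $\gamma:=\min(\beta/\alpha,1/2)$ and
\begin{equation}\label{kappa}
\kappa_1:=\frac{1+\beta}{1+\beta-\alpha\gamma},\qquad
\kappa_2:=\frac{2+2\beta+2\gamma}{2+2\beta+\gamma},\qquad
\kappa_3:=\frac2{1+2p},\qquad
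\kappa:=\max_i\kappa_i .
\end{equation}
Note that $\alpha\gamma\le\beta$ and $1<\kappa<2$. Our main results, Theorems \ref{conv} and \ref{sep}, state that for every $\epsilon>0$, as $N\to\infty$,
\begin{equation}\label{main}
\Delta_{N,n}\to0\quad\mbox{if }N\ge n^{\kappa+\epsilon},\qquad\qquad
\Delta_{N,n}\to1\quad\mbox{if }N\le n^{\kappa-\epsilon}.
\end{equation}

The number $\kappa_2$ is the mediant of the fractions $\kappa_1$ and $\gamma/(\gamma/2+\alpha\gamma)=2/(1+2\alpha)$, so it lies between them. For symmetric $\alpha$-stable $W$ it follows that $\kappa=\max\{\kappa_1,2/(1+2\alpha)\}$. For $\E W^2<\infty$, and more generally for $p=1/2$, we obtain four regions:
\begin{description}
\item[{\rm(i)}] $\kappa=1+\beta$, \ if $\alpha\ge2\beta$ and $(1+2\alpha)(1+\beta)\ge2$;
\item[{\rm(ii)}] $\kappa=1+\beta/(2\alpha(1+\beta)+\beta)$, \ if $\alpha\ge2\beta$ and $(1+2\alpha)(1+\beta)<2$;
\item[{\rm(iii)}] $\kappa=1+\alpha/(2+2\beta-\alpha)$, \ if $\alpha<2\beta$ and $\alpha(3+2\beta)\ge1+\beta$;
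\item[{\rm(iv)}] $\kappa=1+1/(5+4\beta)$, \ if $\alpha<2\beta$ and $\alpha(3+2\beta)<1+\beta$.
\end{description}

The exponents have a simple interpretation. Both processes are sums of exponentially decaying shocks, and a shock lasting about $T$ steps can be seen when its size exceeds $T^{-\gamma}$. A finite population gives itself away in two ways. First, it lacks very slow shocks, since no unit has a relaxation time much longer than $N^{1/(1+\beta)}$. The limit process produces a visible shock of that duration after about $N^{1/\kappa_1}$ steps. This decides cases (i) and (iii). Second, a finite population repeats itself, since two shocks of the same unit decay at exactly the same rate. Repetitions among slow shocks of size one give $\kappa_2$ and decide cases (ii) and (iv). Repetitions among huge short-lived shocks give $\kappa_3$.

The closest earlier work on simultaneous growth of $N$ and $n$ deals with particular statistics. Pilipauskait\.e and Surgailis (2014) showed that in the classical finite variance scheme with $\beta<1$, the limit of partial sums changes at $N\asymp n^{1+\beta}$. Pilipauskait\.e et al.\ (2020) found the same transition for innovations attracted to an $\alpha$-stable law when $\alpha>1+\beta$, in our parametrization. For $\alpha<1+\beta$ they showed that the limit does not depend on the relative growth of $N$ and $n$. Sample covariances of the panel were studied by Leipus et al.\ (2019). For symmetric stable $W$, (\ref{main}) shows that the transition of partial sums has the same exponent as that of the whole sample when $\alpha>1+\beta$. When $\alpha<1+\beta$ there is still a transition, which the limit of partial sums does not show. Its exponent can be larger than $1+\beta$, equal to it, or smaller. We know of no earlier result on (\ref{Delta}) for a non-Gaussian limit.

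Sec.~2 proves the first half of (\ref{main}). The difficulty is that, given the $a_i$, the shock intensities of the two models are mutually singular, and there is no Gaussian noise to hide the difference. We extract such a noise from the small jumps of one half of the population and use it to replace the other half. Splitting off a smooth component is a standard device for total variation limits, see Bally and Caramellino (2016). A related Gaussian approximation of small jumps is due to Carpentier et al.\ (2021).

Sec.~3 constructs a nonlinear statistic that attains the accuracy $T^{-\gamma+o(1)}$. It iterates the estimator of Huber (1964) over nested blocks, in the way the remedian of Rousseeuw and Bassett (1990) iterates the median. As a by-product we find the optimal rate for the location of $\X$ (Corollary \ref{loc}). Sec.~4 proves the second half of (\ref{main}). The use of repetitions there goes back to the birthday bound of Diaconis and Freedman (1980) and the coincidence test of Paninski (2008).

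We determine the exponent of the threshold, but not the behavior of $\Delta_{N,n}$ when $N=n^{\kappa+o(1)}$. We do not treat asymmetric laws, the case $\alpha=0$ (such as Gamma noise), or triangular arrays other than convolution roots. The letters $c,C$ denote positive constants that need not be the same at each occurrence, and ``w.h.p.'' means with probability tending to one.

\section{Convergence of the aggregated sample in total variation}

After rescaling $W$ we may assume that (\ref{A2}) holds for $|y|\le1$. Fix $0<r<\min(\alpha,p)$. By (\ref{A2}) and (\ref{A3}), for all $x>0$,
\begin{equation}\label{h}
\int_{|y|\le x}|y/x|^2\pi(\d y)+\int_{|y|>x}|y/x|^r\pi(\d y)\le Ch(x),\qquad h(x):=\max(x^{-\alpha},x^{-r}).
\end{equation}
Let $\Psi$ be a finite measure on $(0,1)$ with $\int(1-a)^{-1}\Psi(\d a)<\infty$. Take a Poisson process of {\it shocks} $(s,y,a)\in\Z\times\R\times(0,1)$ with intensity $\pi(\d y)\Psi(\d a)$ for each birth time $s$, and put
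\begin{equation}\label{shot}
X_\Psi(t):=\sum_{(s,y,a)}y\,e_{s,a}(t),\qquad e_{s,a}(t):=a^{t-s}\1(t\ge s).
\end{equation}
By (\ref{h}), the sum converges in probability under symmetric truncation of $y$. In distribution, $\X=X_\Phi$. Conditionally on the $a_i$, we have $\X_N=X_{\Phi_N}$ with $\Phi_N:=N^{-1}\sum_{i\le N}\delta_{a_i}$.

We use three known facts. Let $Z$ be a Poisson process with intensity $\nu$. For the first two facts see Last and Penrose (2017, Chs.~4 and 19).

\smallskip
\noi{\it Mecke formula.} $\E\sum_{x\in Z}H(x,Z\setminus\{x\})=\int\E H(x,Z)\nu(\d x)$, and likewise for pairs of distinct points.

\smallskip
\noi{\it Perturbation formula.} If $\nu=(1-t)\nu_0+t\nu_1$ is finite and $H$ is bounded, then $\frac{\d}{\d t}\E H(Z)=\int\E[H(Z\cup\{x\})-H(Z)](\nu_1-\nu_0)(\d x)$.

\smallskip
\noi{\it Matrix Chernoff bound} (Tropp, 2012, Thm.~1.1). Let $\Gamma$ be a finite sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$, with $\E\Gamma\succeq\lambda I$. Then $\Gamma\succeq(\lambda/2)I$ with probability at least $1-n\e^{-\lambda/(8R)}$. By binomial approximation this also holds for a sum over a Poisson process of finite intensity.

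\medskip
In this section all sequences are restricted to $t=1,\dots,n$. Let $\eta>0$ be a small parameter. We write $A\lesssim B$ if $A\le n^{C\eta}B$ for large $n$, where $C$ does not depend on $\eta$. For dyadic $v\in\{1,\frac12,\frac14,\dots\}$ let $J_v:=\{a\in(0,1):v/2<1-a\le v\}$, so that $\Phi(J_v)\asymp v^{1+\beta}$.

Let $\Sigma$ be the $n\times n$ Toeplitz matrix with spectral density $f(\omega):=(|\omega|+1/n)^{2\gamma-1}$ with respect to the normalized Lebesgue measure on the circle. Define
$$
G\sim{\cal N}(0,n^{-2\eta}\Sigma),\qquad\langle x,x'\rangle:=n^{2\eta}x^\top\Sigma^{-1}x',\qquad\|x\|^2:=\langle x,x\rangle .
$$
Then $\tv(G+x,G)\le\|x\|$. In a sum $G+U$ the two terms are always independent.

\begin{lemma}\label{norm}
Let $a=1-u\in(0,1)$, $s\le n$ and $j\ge1$. Then
$$
\|e_{s,a}\|\le Cn^\eta\min(n,1/u)^\gamma a^{(1-s)_+},\qquad\|\partial_a^je_{s,a}\|\le C_jn^\eta u^{-\gamma-j}.
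$$
\end{lemma}

\noi{\it Proof.} By Parseval's identity and the Cauchy--Schwarz inequality, $x^*\Sigma^{-1}x\le\int|\widehat x|^2/f$, where $\widehat x(\omega):=\sum_{t=1}^nx(t)\e^{\i t\omega}$. For complex $z$ with $|z-a|\le u/2$ we have $|z|\le1$ and $|1-z\e^{\i\omega}|\asymp u+|\omega|$. Summing the geometric series gives
$$
|\widehat e_{s,z}(\omega)|\le C|z|^{(1-s)_+}(u+1/n+|\omega|)^{-1}.
$$
Since $0<\gamma\le1/2$, it follows that $\int|\widehat e_{s,z}|^2/f\le C|z|^{2(1-s)_+}(u+1/n)^{-2\gamma}$. Taking $z=a$ proves the first bound, and Cauchy's estimates prove the second. \hfill$\Box$

\medskip
The next lemma shows that the pure-jump process $X_\Psi$ nearly contains $G$ as an independent summand.

\begin{lemma}\label{hidden}
Let $\Psi$ have mass at most one. Suppose $\Psi(J_v)\ge cv^{1+\beta}$ for $v=1$ and, if $\gamma<1/2$, for all dyadic $v\ge1/(2n)$. Then there is a random vector $U$ such that $\tv(X_\Psi,G+U)\to0$ as $n\to\infty$, uniformly in $\Psi$.
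\end{lemma}

\noi{\it Proof.} For the scales $v$ in the statement put $\sigma_v:=n^{-\eta}v^\gamma$. Since $x^{1+\alpha}\e^{-x^2/2}$ is bounded on $(0,\infty)$, there is $c_1>0$ such that $\pi_v:=c_1\sigma_v^{-\alpha}{\cal N}(0,\sigma_v^2)\le\pi$ on $[-1,1]$. Consider shocks with intensity $\pi_v(\d y)\Psi(\d a)$, for $a\in J_v$ and $-n^2<s\le n$. The expected number of them with $|y|>1$ is at most $n^C\exp(-n^{2\eta}/2)$. Up to an error $o(1)$ in total variation, their sum is therefore an independent summand of $X_\Psi$. Given their birth times and coefficients, this sum is centered Gaussian with covariance
$$
\Gamma=\sum\sigma_v^2\,e_{s,a}e_{s,a}^\top .
$$
If all $s\le n$ were allowed, $\E\Gamma$ would be a Toeplitz matrix with spectral density
$$
c_1\sum_v\sigma_v^{2-\alpha}\int_{J_v}\frac{\Psi(\d a)}{|1-a\e^{\i\omega}|^2}\ \ge\ cn^{-(2-\alpha)\eta}f(\omega).
$$
To see the inequality, keep the term $v=1$ if $\gamma=1/2$. If $\gamma<1/2$, keep a term with $v\asymp|\omega|+1/n$ and use $\alpha\gamma=\beta$. The omitted birth times change the matrix by $O(\e^{-cn})$, while $\Sigma\succeq cI$. Hence $\E\Gamma\succeq cn^{-(2-\alpha)\eta}\Sigma$.

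By Lemma \ref{norm}, each summand of $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$ has norm at most $Cn^{-2\eta}$. The matrix Chernoff bound gives $\Gamma\succeq n^{-2\eta}\Sigma$ outside an event of probability $n\exp(-cn^{\alpha\eta})$. Whenever this inequality holds, ${\cal N}(0,\Gamma)$ is the convolution of the fixed law of $G$ with ${\cal N}(0,\Gamma-n^{-2\eta}\Sigma)$. \hfill$\Box$

\medskip
We can now prove the first half of (\ref{main}).

\begin{thm}\label{conv}
Let $W$ be symmetric without Gaussian part, let the innovations in (\ref{AR}) be its $N$th convolution roots, and assume (\ref{A1})--(\ref{A3}). If $N\to\infty$ and $N\ge n^{\kappa+\epsilon}$ for some fixed $\epsilon>0$, then $\Delta_{N,n}\to0$.
\end{thm}

\noi{\it Proof.} Since $\Delta_{N,n}$ is nondecreasing in $n$, we may assume $n\to\infty$ and $\epsilon\le1$. We take $\eta$ small in comparison with $\epsilon$.

Divide the population into two halves, so that $\X_N=S_1+S_2$. Write correspondingly $\X=S_1'+S_2'$ with independent terms, where a half consisting of $N'$ units is matched with the measure $(N'/N)\Phi$. Lemma \ref{hidden} applies to $S_2'$. By Chebyshev's inequality it also applies w.h.p.\ to $S_1$, conditionally on the coefficients. Indeed, if $\gamma<1/2$ then $\kappa\ge\kappa_1=1+\beta$, and so $N\Phi(J_v)\ge cn^\epsilon$ for $v\ge1/(2n)$. Passing through $S_1+S_2'$, we get
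$$
\Delta_{N,n}\le\tv(G+S_2,G+S_2')+\tv(G+S_1,G+S_1')+o(1).
$$
It is thus enough to prove, for $N/3\le N'\le N$, that
\begin{equation}\label{goal}
\tv(G+X_{\widehat\Psi},G+X_\Psi)\to0,\qquad\widehat\Psi:=\frac1N\sum_{i\le N'}\delta_{a_i},\qquad\Psi:=\E\widehat\Psi=\frac{N'}N\Phi .
\end{equation}

Let $v_1$ be the largest dyadic number not exceeding $n^{-1-3\eta/\beta}$, and let $n_1:=\lceil n^\eta/v_1\rceil\lesssim n$. Call a shock {\it remote} if $1-a\le v_1$ or $s\le-n_1$. The other shocks belong to $O(\log n)$ scales $v$, all with $1/n\lesssim v$. Such a shock with $a\in J_v$ is {\it small} if $|y|\le n^{-2\eta}v^\gamma$, and {\it large} otherwise. Given the $a_i$, the three groups are independent. Working conditionally on the $a_i$, we first delete the remote shocks and replace the small ones. After that only the large shocks depend on the $a_i$, and we compare them unconditionally.

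\medskip
\noi{\it Step 1: remote shocks.} Let $S$ be a Poisson sum of vectors $x$ with symmetric intensity $\nu$, and put $I:=\int\min(\|x\|^2,1)\nu(\d x)$. Separating the terms with $\|x\|>1$ shows that $\tv(G+S,G)\le I+\sqrt I$. By (\ref{h}) and Lemma \ref{norm},
$$
\int\min(y^2\|e_{s,a}\|^2,1)\pi(\d y)\le Cn^{\alpha(\gamma+\eta)}a^{r(1-s)_+}.
$$
For the remote shocks of either model we therefore have
$$
\E I\le Cn^{\alpha(\gamma+\eta)}\Big(\int_0^{v_1}(n+u^{-1})u^\beta\d u+\e^{-rn^\eta}\Big)\le Cn^{\beta+2\eta}v_1^\beta+o(1)\to0 .
$$

\noi{\it Step 2: small shocks.} Let $g$ be the density of $G$. For $a\in J_v$, let $\nu_a$ be the image under $(s,y)\mapsto ye_{s,a}$ of the product of counting measure and $\pi$, restricted to small shocks. By Lemma \ref{norm} it is supported by $\{\|x\|\le1\}$. Define
$$
\ell_a(z):=\int\frac{g(z-x)+g(z+x)-2g(z)}{2g(z)}\,\nu_a(\d x).
$$
Let $P_t$ be the conditional law of the sum of the small shocks for the measure $(1-t)\Psi+t\widehat\Psi$. Taking Fourier transforms shows that $\partial_t(g*P_t)=\big(g\int\ell_a\,(\widehat\Psi-\Psi)(\d a)\big)*P_t$. Hence
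\begin{equation}\label{duh}
\tv(g*P_1,g*P_0)\le\Big\|\int\ell_a\,(\widehat\Psi-\Psi)(\d a)\Big\|_{L^2(g)} .
\end{equation}
From $\int g(z-x)g(z-x')g(z)^{-1}\d z=\e^{\langle x,x'\rangle}$ we get
$$
\|\ell_a\|_{L^2(g)}^2=\iint(\cosh\langle x,x'\rangle-1)\,\nu_a(\d x)\nu_a(\d x')\le\iint\langle x,x'\rangle^2\nu_a(\d x)\nu_a(\d x')={\rm tr}\,B_a^2,
$$
where $B_a:=n^{2\eta}\Sigma^{-1/2}\big(\int xx^\top\nu_a(\d x)\big)\Sigma^{-1/2}$. The small sizes satisfy $\int y^2\pi(\d y)\le Cv^{(2-\alpha)\gamma}$. Lemma \ref{norm} then gives ${\rm tr}\,B_a\lesssim nv^{-\alpha\gamma}$. Comparing spectral densities, the operator norm of $B_a$ is at most
$$
Cn^{2\eta}v^{(2-\alpha)\gamma}\sup_\omega\frac{1}{(v+|\omega|)^2f(\omega)}\lesssim v^{-1-\alpha\gamma}.
$$
Thus $\|\ell_a\|^2_{L^2(g)}\lesssim nv^{-1-2\alpha\gamma}$. We bound the contribution of $J_v$ to (\ref{duh}) in two ways, by the triangle inequality and by the variance of a sum of independent terms. This gives
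\begin{align*}
\Big(\E\Big\|\int_{J_v}\ell_a\,(\widehat\Psi-\Psi)(\d a)\Big\|_{L^2(g)}\Big)^2
&\lesssim nv^{-1-2\alpha\gamma}\min(v^{2+2\beta},v^{1+\beta}/N)\\
&\le nv^{-\alpha\gamma}\min(v^{1+\beta},1/N)\ \le\ nN^{-1/\kappa_1}\ \le\ n^{-\epsilon/2}.
\end{align*}
There are $O(\log n)$ scales, so the expectation of (\ref{duh}) tends to zero.

\medskip
\noi{\it Step 3: large shocks.} W.h.p.\ none of them has $|y|>n^{2/p}$. Divide the others into $O(\log^2n)$ classes $\{a\in J_v,\ w<|y|\le2w\}$, where $w=2^jn^{-2\eta}v^\gamma$, $j\ge0$. With each class associate
\begin{equation}\label{mKQ}
m:=nv^{1+\beta}\times\begin{cases}w^{-\alpha},&w\le1,\\ w^{-p},&w>1,\end{cases}\qquad\quad K:=Nv^{1+\beta},\qquad\quad Q:=w/v^\gamma .
\end{equation}
Informally, $m$ bounds the number of shocks in the class, $K$ counts the units that can produce them, and $Q$ counts the distinguishable values of $a$. Note that $m\lesssim n$.

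Start with all classes generated by $\Psi$, and hand them over to $\widehat\Psi$ one at a time, {\it in decreasing order of $w$}. We claim that, in the presence of $G$, each handover changes the law in total variation by
\begin{equation}\label{cost}
\lesssim\ \min\big\{m,\ m^2/K,\ m\sqrt Q/K\big\}+n^{-\epsilon}.
\end{equation}

We carry out the handover continuously. At stage $t\in(0,1)$ the population generates the class with the measure $t\widehat\Psi$, and an independent Poisson process $Z$ generates it with $(1-t)\Psi$. Let $U$ be the sum of $G$ and all large shocks at this stage. Let ${\cal F}$ be generated by the large shocks that come from the population, together with the labels of their units.

Let $\chi_i$ indicate that unit $i$ has produced at least one of these shocks. Put $q(a):=\P(\chi_i=1\mid a_i=a)$ and $\bar q:=\int q\,\d\Phi$. Because of the order of the handovers, units with $a\in J_v$ so far produce only sizes $|y|>w$. Consequently
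\begin{equation}\label{q}
q(a)\lesssim\min(1,m/K)\quad(a\in J_v),\qquad\qquad\bar q\lesssim n/N .
\end{equation}
Given ${\cal F}$, the coefficient $a_i$ is known if $\chi_i=1$. Otherwise it has the law $\Phi^*:=(1-q)\Phi/(1-\bar q)\le2\Phi$. It follows that
$$
\E[\widehat\Psi\mid{\cal F}]-\Psi=\rho-\xi\Phi^*,\qquad\rho:=\frac1N\sum_{i\le N'}(\chi_i\delta_{a_i}-q\Phi),\qquad\xi:=\frac1N\sum_{i\le N'}(\chi_i-\bar q).
$$

Fix a Borel function $F:\R^n\to[0,1]$. For $a\in J_v$ put
$$
D(a):=\sum_{-n_1<s\le n}\int_{w<|y|\le2w}\E\big[F(U+ye_{s,a})-F(U)\mid{\cal F}\big]\pi(\d y).
$$
Then $|D|\le\lambda$, where $\lambda:=(n+n_1)\pi(w<|y|\le2w)\lesssim mv^{-1-\beta}$. Given ${\cal F}$, the vector $U$ is independent of the $a_i$. The perturbation formula, applied conditionally on the $a_i$, therefore yields
\begin{equation}\label{der}
\frac{\d}{\d t}\E F(U)=\E\int_{J_v}D\,\d\rho-\E\Big[\xi\int_{J_v}D\,\d\Phi^*\Big].
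\end{equation}
Let $\zeta$ be a bounded ${\cal F}$-measurable function on $J_v$. By the Mecke formula, $(1-t)\int D\zeta\,\d\Psi$ is the conditional covariance of $F(U)$ and $\sum_{(s,y,a)\in Z}\zeta(a)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{mecke}
\Big|\int_{J_v}D\zeta\,\d\Psi\Big|\le\Big(\frac{\lambda}{1-t}\int_{J_v}\zeta^2\d\Psi\Big)^{1/2}.
\end{equation}
Take $\zeta=\d\Phi^*/\d\Psi\le6$ and use $\E\xi^2\le\bar q/N$. This shows that the last term in (\ref{der}) is $\lesssim(1-t)^{-1/2}n/N$ in absolute value.

For the first term, (\ref{q}) gives $\E|\rho|(J_v)\lesssim v^{1+\beta}\min(1,m/K)$. Together with $|D|\le\lambda$ this bounds it by $\lesssim\min(m,m^2/K)$.

For the remaining bound in (\ref{cost}) we use the smoothness that $G$ gives to $D$. The $j$th derivative of $x\mapsto\E F(G+x)$, as a multilinear form in the norm $\|\cdot\|$, is bounded by $\sqrt{j!}$. Since $n^{2\eta}Q\ge1$, Lemma \ref{norm} gives $\|y\partial_a^je_{s,a}\|\le C_j(n^{2\eta}Q/v)^j$. By the chain rule,
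$$
|D^{(k)}(a)|\le C_k\lambda(n^{2\eta}Q/v)^k,\qquad k\ge1 .
$$
Take $k:=\lceil2/\eta\rceil$ and cut $J_v$ into $\lceil n^{4\eta}Q\rceil$ equal intervals. Let ${\cal P}$ be the orthogonal projection of $L^2(J_v,\d a)$ onto the functions that are polynomials of degree less than $k$ on each interval. By scaling, ${\cal P}$ has norm at most $C_k$ on $L^\infty$, and its kernel satisfies $\int{\cal P}(a,a')^2\d a\lesssim Q/v$. Taylor's formula gives $|D-{\cal P}D|\le C_k\lambda n^{-4}$. So replacing $D$ by ${\cal P}D$ in the first term of (\ref{der}) costs at most $n^{-2}$. Next,
$$
\int_{J_v}{\cal P}D\,\d\rho=\int_{J_v}D(a)\varphi(a)\d a,\qquad\varphi(a):=\int_{J_v}{\cal P}(a,a')\rho(\d a').
$$
The measure $\rho$ is a sum of independent centered terms, so
$$
\E\int\varphi^2\d a\ \lesssim\ \frac1N\,\frac Qv\int_{J_v}q\,\d\Phi\ \lesssim\ \frac{v^\beta mQ}{NK}.
$$
Now apply (\ref{mecke}) with $\zeta:=\varphi/(\d\Psi/\d a)$, noting that $\d\Psi/\d a\asymp v^\beta$ on $J_v$. We obtain
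$$
\E\Big|\int_{J_v}{\cal P}D\,\d\rho\Big|\lesssim\Big(\frac{\lambda mQ}{(1-t)NK}\Big)^{1/2}\lesssim\frac{m\sqrt Q}{K\sqrt{1-t}} .
$$
Integrating (\ref{der}) over $t$ proves (\ref{cost}).

\medskip
\noi{\it Step 4: the worst class.} It remains to show that the minimum in (\ref{cost}) is $\lesssim n^{-\epsilon/4}$. At the cost of a factor $n^{C\eta}$ we may replace $w$ by $\max(w,v^\gamma)$. We may also assume $m\ge n^{-\epsilon/4}$. Write $\bar n:=n^{1+\epsilon/4}$, $v=\bar n^{-x}$, $w=\bar n^z$ and $mn^{\epsilon/4}=\bar n^M$. Then
$$
x\ge0,\qquad\gamma x+z\ge0,\qquad M=1-(1+\beta)x+\alpha\max(-z,0)-p\max(z,0)\ge0,
$$
and
$$
\min\{m^2/K,\ m\sqrt Q/K\}\le\bar n^H/N,\qquad H:=(1+\beta)x+M+\min\{M,(\gamma x+z)/2\}.
$$
The admissible points $(x,z)$ form two triangles with a common side on $z=0$. The broken line $2M=\gamma x+z$ cuts them into polygons on which $H$ is affine. The vertices of these polygons, and the values of $H$ there, are
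$$
\begin{array}{c|cccccc}
(x,z)&(0,0)&\big(\frac1{1+\beta},0\big)&\big(0,\frac1p\big)&\frac{(1,-\gamma)}{1+\beta-\alpha\gamma}&\big(\frac2{2+2\beta+\gamma},0\big)&\big(0,\frac2{1+2p}\big)\\[3pt]\hline
H&1&1&0&\kappa_1&\kappa_2&\kappa_3
\end{array}
$$
Hence $H\le\kappa<2$ and $\bar n^H/N\le n^{-\epsilon/2}$. Summing (\ref{cost}) over the $O(\log^2n)$ classes proves (\ref{goal}) and the theorem. \hfill$\Box$

\section{Estimation of the local level}

The tests of Sec.~4 must detect a shift of size about $T^{-\gamma}$ in a block of $T$ observations. The block mean is in general too noisy for this, because of occasional large shocks of shorter duration. We remove their influence one time scale after another.

Call $\Psi$ {\it $L$-regular} if $\Psi(1-a\le v)\le Lv^{1+\beta}$ for all $0<v\le1$. Denote by $X_\Psi^{\le v}$ and $X_\Psi^{>v}$ the parts of (\ref{shot}) with $1-a\le v$ and $1-a>v$, respectively.

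\begin{lemma}\label{max}
Let $\Psi$ be $L$-regular, $0<v\le1$, $x>0$, and let $I$ be an interval of integers.

\noi(i) $\P(\max_I|X_\Psi^{\le v}|>x)\le CL(1+v|I|)v^\beta h(x)$. The same bound holds if the shocks are restricted to any fixed set of birth times.

\noi(ii) The shocks born at times $s\le t-\tau$ contribute more than $x$ in absolute value to $X_\Psi^{>v}(t)$ with probability at most $CLh(x)\e^{-rv\tau}$, for any $\tau\ge0$.
\end{lemma}

\noi{\it Proof.} Regularity gives $\int_{1-a\le v}(1-a)^{-1}\Psi(\d a)\le CLv^\beta$.

(i) It suffices to treat $I=[0,1/v]\cap\Z$. By subadditivity of $|\cdot|^r$ and (\ref{h}), the maximum over $I$ of the contribution of the shocks with $|y|>x$ has $r$th moment at most
$$
Cx^rh(x)\int_{1-a\le v}\sum_{s\le1/v}a^{r(-s)_+}\Psi(\d a)\le CLv^\beta x^rh(x).
$$
Let $Y$ be the contribution of the other shocks, and put $V:=CLv^\beta x^2h(x)$. Then $\E Y(0)^2\le V$. Moreover $Y(t)-Y(t-1)=Y_1(t)-Y_2(t-1)$, where $Y_1(t)$ is the sum of the sizes of these shocks born at $t$, and $Y_2$ is defined like $Y$ with each term multiplied by $1-a$. The $Y_1(t)$ are independent and centered with variances at most $vV$, and $\E Y_2(t)^2\le v^2V$. The inequalities of Doob and Minkowski give $\E\max_IY^2\le CV$. Markov's inequality completes the proof.

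(ii) By truncation and Chebyshev's inequality, the probability is at most
$$
\sum_{j\ge\tau}\int_{1-a>v}\int\min(y^2a^{2j}/x^2,1)\pi(\d y)\Psi(\d a)\le Ch(x)\int_{1-a>v}\sum_{j\ge\tau}a^{rj}\,\Psi(\d a),
$$
which is bounded by $CLh(x)\e^{-rv\tau}$. \hfill$\Box$

\begin{defn}
A {\rm level} is a function $\mu:\R^T\to\R$ that is odd, is nondecreasing in each coordinate, and satisfies $\mu(x+\vartheta\1)=\mu(x)+\vartheta$ for all $\vartheta\in\R$, where $\1=(1,\dots,1)$.
\end{defn}

Every level satisfies
\begin{equation}\label{mono}
\min_tx'(t)\ \le\ \mu(x+x')-\mu(x)\ \le\ \max_tx'(t).
\end{equation}
For a stationary process $X$ we write $\mu(X)$ for the value of $\mu$ on a block of $T$ consecutive observations.

\begin{prop}\label{level}
Let $0<\eta<\gamma$. There are an integer $k\ge3/\eta$ and, for each large integer $b$, a level $\mu$ on blocks of length $T=b^k$ with the following properties. With $\delta:=T^{-\gamma+\eta}$, as $b\to\infty$, uniformly in $b$-regular $\Psi$,
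\begin{align}
\P\big(|\mu(X_\Psi^{>b/T})|>\delta\big)&=O(b^{-A})\quad\mbox{for every }A>0,\label{fast}\\
\P\big(|\mu(X_\Psi)|>\delta\big)&\to0 .\label{full}
\end{align}
\end{prop}

\noi{\it Proof.} Call a probability negligible if it is $O(b^{-A})$ for every $A$. Put $\gamma':=\gamma-\eta/2$, $k_0:=(3+\beta)/r$ and $\delta_j:=b^{k_0-j\gamma'}$. Fix an integer $k>2k_0/\eta$, so that $2\delta_k\le\delta$ for large $b$. For $1\le j\le k$ we construct levels $\mu_j$ on blocks of length $b^j$ such that, uniformly in $b$-regular $\Psi$,
\begin{equation}\label{ind}
\P\big(|\mu_j(X_\Psi^{>b^{1-j}})|>\delta_j\big)\quad\mbox{is negligible.}
\end{equation}
We have $h(\delta_j)\le b^{j\beta-k_0r}$. Lemma \ref{max}(i) thus shows that $|X_\Psi^{\le b^{1-j}}|$ exceeds $\delta_j$ somewhere in the block with probability at most $Cb^{2+\beta-k_0r}=C/b$. By (\ref{mono}), statement (\ref{ind}) therefore implies
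\begin{equation}\label{ind2}
\P(|\mu_j(X_\Psi)|>2\delta_j)\le C/b .
\end{equation}
The proposition is the case $j=k$ of (\ref{ind}) and (\ref{ind2}).

For $j=1$ the process in (\ref{ind}) vanishes, and we let $\mu_1$ be the first coordinate. Suppose $\mu_j$ has been constructed. Put $l:=\lceil\log^2b\rceil$ and $b':=\lfloor b/l\rfloor$. In a block of length $b^{j+1}$ take $b'$ disjoint intervals of length $lb^j$, and let $\xi_i$ be the value of $\mu_j$ on the last $b^j$ observations of the $i$th interval. Let $\psi$ be the identity function clipped at $\pm4\delta_j$. Define $\mu_{j+1}$ as the midpoint of the zero set of
$$
x\mapsto\sum_{i\le b'}\psi(\xi_i-x).
$$
This midpoint is a level as a function of $(\xi_i)$, so $\mu_{j+1}$ is a level.

Apply $\mu_{j+1}$ to $X_\Psi^{>b^{-j}}$, and put $x:=\delta_{j+1}/2\le\delta_j$. Let $\xi_i'$ be computed like $\xi_i$, but using only the shocks born in the $i$th interval. The $\xi_i'$ are i.i.d.\ and symmetric. By Lemma \ref{max}(ii) with $v\tau=l-1$, a union bound and (\ref{mono}), we have $\max_i|\xi_i-\xi_i'|\le x$ except with negligible probability.

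Now use (\ref{ind2}) for the restriction of $\Psi$ to $\{1-a>b^{-j}\}$. It gives $\P(|\xi_i'|\le3\delta_j)\ge1/2$ for large $b$. By symmetry,
$$
\E\psi(\xi_i'-x)=\E[\psi(\xi_i'-x)-\psi(\xi_i')]\le-x/2 .
$$
Hoeffding's inequality yields
$$
\P\Big(\sum_i\psi(\xi_i'-x)\ge0\Big)\le\exp(-cb'x^2/\delta_j^2)\le\exp(-cb^{1-2\gamma'}/l),
$$
which is negligible because $\gamma'<1/2$. So, except with negligible probability, the midpoint computed from $(\xi_i')$ lies in $[-x,x]$, and the one computed from $(\xi_i)$ lies in $[-2x,2x]$. This proves (\ref{ind}) for $j+1$. \hfill$\Box$

\medskip
Together with Lemma \ref{hidden}, this identifies $\gamma$ as the exact exponent of accuracy.

\begin{cor}\label{loc}
Let $W$ be symmetric without Gaussian part, and let $W$ and $\Phi$ be known and satisfy (\ref{A1})--(\ref{A3}). Suppose we observe $\vartheta+\X(t)$, $1\le t\le n$, with $\vartheta\in\R$ unknown. For each $\epsilon>0$ there is a translation equivariant estimator of $\vartheta$ with error $o_p(n^{-\gamma+\epsilon})$. On the other hand, the total variation distance between the samples with $\vartheta=0$ and $\vartheta=n^{-\gamma-\epsilon}$ tends to zero.
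\end{cor}

\noi{\it Proof.} Take $\eta<\min(\epsilon,\gamma)$. For the first claim use (\ref{full}) with the largest $T=b^k\le n$. For the second, Lemma \ref{hidden} bounds the distance by $|\vartheta|\,\|\1\|+o(1)$. Letting $a\to1$ in Lemma \ref{norm} gives $\|\1\|\le Cn^{\gamma+\eta}$. \hfill$\Box$

\begin{rem}{\rm Suppose in addition that $\E W^2<\infty$, $\beta<1$ and $\alpha<1+\beta$. By Philippe et al.\ (2014, Thm.~3.1(iii)), the sample mean then has error of order $n^{-\beta/(1+\beta)}$. Since $\gamma>\beta/(1+\beta)$, the sample mean is not rate optimal anywhere in this region. For $\alpha\le2\beta$ the location can be estimated at the rate $n^{-1/2+o(1)}$, although the covariances of $\X$ are not summable.}
\end{rem}

\section{Detection of a finite population}

This section proves the second half of (\ref{main}).

\begin{thm}\label{sep}
Let $W$ be symmetric without Gaussian part, let the innovations in (\ref{AR}) be its $N$th convolution roots, and assume (\ref{A1})--(\ref{A3}). If $N\to\infty$ and $N\le n^{\kappa-\epsilon}$ for some fixed $\epsilon>0$, then $\Delta_{N,n}\to1$.
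\end{thm}

\noi{\it Proof.} Since $\Delta_{N,n}$ is nondecreasing in $n$, it suffices to treat $n=\lfloor N^{1/\kappa_i+\epsilon}\rfloor$ for all small $\epsilon>0$. Here $i=1,2$, and also $i=3$ when $p<1/2$. In these cases $\kappa_i>1$, so we may assume $n=o(N)$. As before, $\eta$ is small in comparison with $\epsilon$.

As $v$ decreases, the ratio $\Phi_N(1-a\le v)/\Phi(1-a\le v)$ is a nonnegative martingale with mean one. By the maximal inequality, $\Phi_N$ is w.h.p.\ $(\log n)$-regular. Below, $b$ is always of the order of a power of $n$. So Proposition \ref{level} applies to $\Phi$, and w.h.p.\ to $\Phi_N$.

\medskip
\noi{\it Case $i=1$: missing slow shocks.} Take $\mu,T,\delta$ from Proposition \ref{level} with $b:=\lceil N^{1/((1+\beta)(k-2))}\rceil$. Then $T=N^{1/(1+\beta)+O(\eta)}$. Since $\kappa_1\le1+\beta$, we have $T=o(n)$. Let ${\cal A}$ be the event that $\mu>\delta$ on some block of $T$ consecutive observations.

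We have $N(b/T)^{1+\beta}\to0$, so w.h.p.\ all units satisfy $1-a_i>b/T$. By (\ref{fast}) and a union bound over the blocks, $\P(\X_N\in{\cal A})\to0$.

In the limit process consider the shocks with $1\le s\le n/2$, $1-a\le1/T$ and $y\ge9\delta$. Their number is Poisson with mean
$$
\Lambda\asymp nT^{-1-\beta}\delta^{-\alpha}=nT^{-(1+\beta)/\kappa_1-\alpha\eta}=N^{\epsilon+O(\eta)}\to\infty .
$$
Each of them contributes more than $3\delta$ throughout the block that starts at its birth time. By the Mecke formula and (\ref{full}), the expected number of them for which the rest of the process has level below $-\delta$ on this block is $o(\Lambda)$. Hence w.h.p.\ at least one of them is not of this kind, and (\ref{mono}) gives $\P(\X\in{\cal A})\to1$.

\medskip
\noi{\it Cases $i=2,3$: repeated decay rates.} We treat both cases together, with the following parameters.
\begin{description}
\item[{\rm $i=2$:}] $Y:=1$, and $\mu,T,\delta$ are taken from Proposition \ref{level}, with $T\sim n^{(2+\sqrt\eta)/(2+2\beta+\gamma-\eta)}$.
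\item[{\rm $i=3$:}] $Y:=n^{(2+\eta+\sqrt\eta)/(1+2p)}$, $T:=1$, $\delta:=n^\eta$, and $\mu$ is the identity.
\end{description}
Fix $C_0\ge2$ such that $\pi([Y/C_0,Y])\asymp Y^{-p}$. By analogy with (\ref{mKQ}) put $m:=nT^{-1-\beta}Y^{-p}$, $K:=NT^{-1-\beta}$ and $Q:=Y/\delta$. In both cases $T\le n^{1-c}$, $Q\to\infty$, $m/K\to0$, and
\begin{equation}\label{par}
m^2/Q\sim n^{-\sqrt\eta},\qquad\qquad m^2/K=n^{\kappa_i+O(\sqrt\eta)}/N\to\infty .
\end{equation}
In particular $K\to\infty$. Let $I_1:=[1,n/3]$ and $I_2:=(2n/3,n]$, and let $\X'$ be the part of $\X$ made of the shocks born after $n/3$. We need three estimates:
\begin{align}
&\P(|\mu(X_\Psi)|>\delta)\to0\quad\mbox{uniformly in $(\log n)$-regular }\Psi,\label{F1}\\
&\P(|\mu(\X)|>cY)\lesssim T^{-\beta}Y^{-p}\quad\mbox{for each fixed }c>0,\label{F2}\\
&\P(\textstyle\max_{I_2}|\X-\X'|>\delta)\to0 .\label{F3}
\end{align}
For $i=2$, (\ref{F1}) is (\ref{full}). Estimate (\ref{F2}) follows from (\ref{fast}) and Lemma \ref{max}(i) with $v=b/T$, because $b\le n^\eta$. For $i=3$, (\ref{F1}) is Lemma \ref{max}(i) with $v=1$. Estimate (\ref{F2}) holds because $\E|\X(0)|^{p-\eta}<\infty$, as one sees by taking second moments for $|y|\le1$ and using subadditivity for $|y|>1$.

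To prove (\ref{F3}), split the shocks at $v=(\log n)^2/n$ and note that $h(\delta)\le T^\beta$. By the two parts of Lemma \ref{max}, the probability is at most
$$
C(\log n)^{2+2\beta}(T/n)^\beta+CnT^\beta\exp(-r(\log n)^2/3)\to0 .
$$

We now define the test. Cut the interval $\{1/(4T)\le1-a\le1/(2T)\}$ into $\lceil Q\rceil$ equal cells, and let ${\cal G}$ be the set of their midpoints. On this interval $a^T\ge1/2$. Call $s\in T\Z$ an {\it anchor} of $I_j$ if $(s-T,s+3T]\subset I_j$. Say that $a\in{\cal G}$ {\it fits} a path $x$ at $s$ with tolerance $\tau$ if, for some $z\in[Y/(2C_0),Y]$, the sequence $x(t)-za^{t-s}$ has level in $[-\tau\delta,\tau\delta]$ on both blocks
$$
(s,s+T]\qquad\mbox{and}\qquad(s+2T,s+3T].
$$
Let ${\cal S}_j(x,\tau)$ be the set of $a\in{\cal G}$ that fit $x$ with tolerance $\tau$ at some anchor of $I_j$.

At a given anchor, only a bounded number of points of ${\cal G}$ can fit with tolerance $4$. Indeed, suppose that $(z,a)$ and $(z',a')$ both fit. By (\ref{mono}) and the intermediate value theorem, the convex hull of each block contains a real $t$ with $|za^{t-s}-z'(a')^{t-s}|\le8\delta$. Both terms are at least $Y/(16C_0)$, so
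$$
|\log(z/z')+(t-s)\log(a/a')|\le C/Q
$$
at two points $t$ that are at least $T$ apart. Hence $|a-a'|\le C/(TQ)$, as required.

Moreover, by (\ref{mono}) and $Q\to\infty$, a fit forces the level of $x$ on the first block to exceed $cY$. There are at most $n/T$ anchors, so (\ref{F2}) gives
\begin{equation}\label{ES}
\E|{\cal S}_j(\X,4)|\lesssim m,\qquad j=1,2 .
\end{equation}
Consequently there is a nonrandom set ${\cal G}'$, containing at least half of ${\cal G}$, such that $\P(a\in{\cal S}_1(\X,2))\lesssim m/Q$ for every $a\in{\cal G}'$. Our test is the event
$$
{\cal B}:=\{x:\ {\cal S}_1(x,2)\cap{\cal S}_2(x,2)\cap{\cal G}'\ne\emptyset\}.
$$

Consider first the limit process. By (\ref{F3}) and (\ref{mono}), w.h.p.
$$
{\cal S}_2(\X,2)\subset{\cal S}_2(\X',3)\subset{\cal S}_2(\X,4).
$$
By (\ref{ES}) and Markov's inequality, the middle set has w.h.p.\ at most $n^{C\eta}m$ elements. It is independent of ${\cal S}_1(\X,2)$. Conditioning on it and using (\ref{par}), we get
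$$
\P(\X\in{\cal B})\le o(1)+n^{C\eta}m^2/Q\to0 .
$$

Consider now the finite population. W.h.p.\ $\Phi_N$ is $(\log n)$-regular, and the number of units whose coefficient lies in a cell of ${\cal G}'$ is of order $K$. Condition on such coefficients. A {\it repetition} is a pair of shocks of one of these units, with sizes in $[Y/C_0,Y]$, such that for $j=1,2$ the $j$th shock is born in $(s_j-T,s_j]$ for some anchor $s_j$ of $I_j$.

For each such unit, the numbers of eligible shocks in $I_1$ and $I_2$ are independent Poisson variables with means of order $nY^{-p}/N=m/K\to0$. So the number of units having a repetition is binomial with mean of order $m^2/K\to\infty$. The expected number of repetitions is of the same order. By the Mecke formula for pairs and (\ref{F1}), the expected number of repetitions for which the rest of the process has $|\mu|>\delta$ on one of the four blocks is $o(m^2/K)$. Hence w.h.p.\ there is a repetition for which the rest has $|\mu|\le\delta$ on all four blocks.

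For this repetition, the value of each shock at its anchor lies in $[Y/(2C_0),Y]$. Keep this value and replace the common coefficient by the midpoint $a\in{\cal G}'$ of its cell. This changes the shock on its two blocks by at most $3TY/(8TQ)=3\delta/8$. The second shock does not affect $I_1$, and the first contributes at most $Y\e^{-n/(12T)}=o(\delta)$ on $I_2$. By (\ref{mono}), $a$ fits $\X_N$ with tolerance $2$ at both anchors. Thus $\P(\X_N\in{\cal B})\to1$, which completes the proof. \hfill$\Box$

\section*{References}
\small
\begin{description}
\itemsep -.04cm

\item{\sc Bally, V. and Caramellino, L.} (2016). Asymptotic development for the CLT in total variation distance. {\em Bernoulli} {\bf 22}, 2442--2485.

\item{\sc Carpentier, A., Duval, C. and Mariucci, E.} (2021). Total variation distance for discretely observed L\'evy processes: a Gaussian approximation of the small jumps. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 57}, 901--939.

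\item{\sc Diaconis, P. and Freedman, D.} (1980). Finite exchangeable sequences. {\em Ann. Probab.} {\bf 8}, 745--764.

\item{\sc Granger, C.W.J.} (1980). Long memory relationships and the aggregation of dynamic models. {\em J. Econometrics} {\bf 14}, 227--238.

\item{\sc Huber, P.J.} (1964). Robust estimation of a location parameter. {\em Ann. Math. Statist.} {\bf 35}, 73--101.

\item{\sc Last, G. and Penrose, M.} (2017). {\em Lectures on the Poisson Process.} Cambridge Univ. Press, Cambridge.

\item{\sc Leipus, R., Philippe, A., Pilipauskait\.e, V. and Surgailis, D.} (2019). Sample covariances of random-coefficient AR(1) panel model. {\em Electron. J. Statist.} {\bf 13}, 4527--4572.

\item{\sc Paninski, L.} (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. {\em IEEE Trans. Inform. Theory} {\bf 54}, 4750--4755.

\item{\sc Philippe, A., Puplinskait\.e, D. and Surgailis, D.} (2014). Contemporaneous aggregation of triangular array of random-coefficient AR(1) processes. {\em J. Time Ser. Anal.} {\bf 35}, 16--39. arXiv:1302.4815.

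\item{\sc Pilipauskait\.e, V., Skorniakov, V. and Surgailis, D.} (2020). Joint temporal and contemporaneous aggregation of random-coefficient AR(1) processes with infinite variance. {\em Adv. Appl. Probab.} {\bf 52}, 237--265. arXiv:1901.05380.

\item{\sc Pilipauskait\.e, V. and Surgailis, D.} (2014). Joint temporal and contemporaneous aggregation of random-coefficient AR(1) processes. {\em Stoch. Proc. Appl.} {\bf 124}, 1011--1035. arXiv:1310.5257.

\item{\sc Puplinskait\.e, D. and Surgailis, D.} (2010). Aggregation of a random-coefficient AR(1) process with infinite variance and idiosyncratic innovations. {\em Adv. Appl. Probab.} {\bf 42}, 509--527.

\item{\sc Robinson, P.M.} (1978). Statistical inference for a random coefficient autoregressive model. {\em Scand. J. Statist.} {\bf 5}, 163--168.

\item{\sc Rousseeuw, P.J. and Bassett, G.W.} (1990). The remedian: a robust averaging method for large data sets. {\em J. Amer. Statist. Assoc.} {\bf 85}, 97--104.

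\item{\sc Tropp, J.A.} (2012). User-friendly tail bounds for sums of random matrices. {\em Found. Comput. Math.} {\bf 12}, 389--434.

\end{description}

\end{document}
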